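# Limits of locally undetectable steering in distributed process estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who controls all sensors of a Kalman-consensus filter wants to hold every estimate near a target. Each node may apply any test to its own innovations. With a single estimator, an attack that preserves the law of the innovations also preserves the law of the estimate. This paper determines what changes in a network.

First, suppose the process has no unit-circle eigenvalue. The least Kullback–Leibler rate at which a coalition of nodes sees the steering equals the entropy of the unstable modes that the other nodes cannot control. One attack attains this rate for all coalitions at once.

Second, suppose no node is indispensable for stabilizing the filter. The least mean square deviation from the target at zero local rate is then found exactly, over all attacks. If this value is finite and the consensus iteration has no exponentially growing mode, it is approached almost surely by attacks that leave each node's innovation law exactly unchanged.

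Third, suppose each unit-circle eigenvalue of the consensus iteration has one Jordan block. Apart from a boundary case, a polygon inequality then decides whether the value is finite.

## I. Introduction

Many cyber-physical systems estimate a physical process over a network of sensing nodes. In a false data injection (FDI) attack, an adversary alters the sensor readings in order to mislead the estimators. The usual defense tests whether the innovations of each estimator still follow their attack-free law.

Much is known for a single estimator or controller. Replay attacks are studied in [2], linear attacks that preserve the innovation law in [3], and attacks with a target state in [4]. Stealth is measured by the Kullback–Leibler (KL) rate in [5], and frequency-domain trade-offs are derived in [6]. The sum of the logarithms of the unstable eigenvalues is the classical price of stabilization [7], and [8] shows that an unstable autoregression cannot be stabilized covertly. For networks, [9] correlates the injected noises to increase the estimation error, and [10] compares local and joint KL detection in a static model. The paper [11] studies stealthy attacks on the links that make the error diverge.

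The closest work is that of Choraria, Chattopadhyay, Mitra and Ström [1]. They steer the estimates of a Kalman-consensus filter (KCF, [12]) towards a target while each node runs a χ² detector. They optimize a class of linear attacks one step at a time, and their stability argument takes the process to be stable. Unlike the attack of [3], theirs biases the innovations and accepts a higher alarm rate.

Is that price necessary? For one estimator it is, because the estimate is a function of the innovations. In a KCF, each estimate depends on the innovations of all nodes, while each detector sees only its own. We have not found this question in the literature. Our contributions, for an attacker who controls all sensors, are the following.

1. For processes without unit-circle eigenvalues, we find the exact rate at which any coalition of innovation detectors can see a steering attack (Theorem 1). With stabilizing local gains and a generic scalar consensus gain, this rate is zero even for $N-1$ of the $N$ nodes together (Corollary 1).
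2. Under a redundancy assumption, we find the least deviation from the target at zero local rate (Theorem 2). This covers every process matrix and all attacks, linear or not.
3. If that deviation is also finite and the consensus iteration has spectral radius at most one, it can be approached almost surely with no change at all in any node's innovation law (Theorem 3).
4. For unit-circle eigenvalues with one Jordan block, we show that a polygon inequality decides finiteness, outside a boundary case. When it fails in a redundant network, the least deviation at KL rate $\epsilon$ has order $\epsilon^{-(2d-1)}$, where $d$ is the largest offending block size (Theorem 4).

Section II gives the model and Section III describes the attack-free innovations. Sections IV and V design the attacks and prove their optimality. Section VI gives examples and Section VII concludes. The longer proofs are in the appendices.

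## II. System model

A prime denotes transpose, a star on a matrix denotes conjugate transpose, and $\rho(\cdot)$ is the spectral radius. The stable subspace of a matrix is the invariant subspace of its eigenvalues of modulus less than 1. The positive constants $c_0,c_1,\dots$ do not depend on the horizon $T$ and may change between statements.

### A. Sensing and estimation without attack

The nodes $\mathcal N=\{1,\dots,N\}$ form a connected undirected graph, and node $k$ has neighbors $\mathcal N_k$. The process $x(t)\in\mathbb R^q$ and the observations $y_k(t)\in\mathbb R^{p_k}$ obey
$$x(t+1)=Ax(t)+w(t),\qquad y_k(t)=H_kx(t)+v_k(t).\tag{1}$$
The Gaussian vectors $x(0)$, $w(t)\sim N(0,Q)$ and $v_k(t)\sim N(0,R_k)$ are independent.

For $t\ge1$, node $k$ forms the innovation $z_k(t)=y_k(t)-H_kA\hat x^{(k)}(t-1)$ and the estimate
$$\hat x^{(k)}(t)=A\hat x^{(k)}(t-1)+G_kz_k(t)+C_kA\sum_{j\in\mathcal N_k}\big(\hat x^{(j)}(t-1)-\hat x^{(k)}(t-1)\big).\tag{2}$$
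Stacking over the nodes gives
$$\hat x(t)=F\hat x(t-1)+Bz(t),\qquad B=[B_1\ \cdots\ B_N]=\operatorname{diag}(G_k).\tag{3}$$
We call $F$ the *consensus iteration*. It satisfies $F(\mathbf 1\otimes u)=\mathbf 1\otimes Au$.

The following assumptions hold throughout:

- $R_k\succ0$ and $(A,Q^{1/2})$ is stabilizable.
- $\hat x(0)$ is a known deterministic vector.
- The attack-free filter is stable, that is, $M=F-\operatorname{diag}(G_kH_kA)$ has $\rho(M)<1$.

Neither $A$ nor $F$ needs to be stable.

### B. The FDI attack

The attacker knows the model and replaces every $y_k(t)$ by a causal, possibly randomized, value $\tilde y_k(t)$. Let $\tilde z$ be the resulting innovations. They determine the estimates through (3).

Conversely, the attacker can draw any random sequence $\tilde z$ privately and impose it by sending $\tilde y_k(t)=\tilde z_k(t)+H_kA\hat x^{(k)}(t-1)$. We therefore identify an attack with a law for $\tilde z$.

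### C. The detectors

A coalition $\mathcal S\subseteq\mathcal N$ pools the innovations of its members. Let $P_{\mathcal S}^T$ and $\tilde P_{\mathcal S}^T$ be the laws of these innovations over times $1,\dots,T$, without and with attack. Put
$$D_{\mathcal S}(T)=D(\tilde P^T_{\mathcal S}\,\|\,P^T_{\mathcal S}).$$
For a single node we write $D_k$, and $P_k,\tilde P_k$ denote the laws of the infinite sequence. An attack is

- *$\epsilon$-stealthy* if $\limsup_T D_k(T)/T\le\epsilon$ for all $k$;
- *finitely stealthy* if $\sup_TD_k(T)<\infty$ for all $k$;
- *perfectly stealthy* if $\tilde P_k=P_k$ for all $k$.

Finite stealth implies $\tilde P_k\ll P_k$. It therefore preserves every almost sure property of a node's innovations, such as the long-run frequency of χ² alarms. Under perfect stealth, the alarms of any local innovation detector have exactly their attack-free law.

### D. The optimization problem

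For a target $x^*\in\mathbb R^q$, the cost used in [1] and its pathwise version are
$$V=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\hat x(t)-\mathbf 1\otimes x^*\|^2,\qquad \bar V=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|\hat x(t)-\mathbf 1\otimes x^*\|^2 .$$
The attacker minimizes the cost subject to one of the stealth requirements. If $\rho(A)\ge1$, as in tracking problems, the attack-free value of $V$ is infinite. The first question is then whether it can be made finite.

## III. Innovation dynamics without attack

Without attack, the error $e(t)=\hat x(t)-\mathbf 1\otimes x(t)$ obeys a recursion with the stable matrix $M$, driven by the noises. Also $z_k(t)=H_kw(t-1)+v_k(t)-H_kAe_k(t-1)$. Comparing $e$ with the stationary solution of its recursion gives
$$z_k(t)=z_k^{\rm ss}(t)+\Theta_k(t)\beta .\tag{4}$$
Here $\beta\in\mathbb R^{Nq}$ and $z_k^{\rm ss}$ are jointly Gaussian, $\Theta_k(t)$ decays exponentially, and $z^{\rm ss}_k$ is stationary with mean zero.

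The spectral density of $z_k^{\rm ss}$ is $\Phi_k(\omega)=W_k(\omega)W_k(\omega)^*$, where $W_k$ is rational in $e^{i\omega}$ with no pole on the unit circle. Frequencies are taken modulo $2\pi$. A density $\Psi$ has autocovariances $\frac1{2\pi}\int e^{i\omega\tau}\Psi\,d\omega$, and $\mathcal T_T(\Psi)$ denotes the covariance matrix of $T$ consecutive samples.

The following assumption is used only where stated.

**Assumption 1 (redundancy).** For every $k$, the pair $(F,[B_j]_{j\ne k})$ is stabilizable.

It holds, for example, if the filter stays stable whenever one gain $G_k$ is set to zero.

**Lemma 1.** *Let $m_k$ and $K_k$ be the mean and covariance of $P_k^T$.*

*(a) $\|m_k\|$, $\|K_k\|$ and the rank of $K_k-\mathcal T_T(\Phi_k)$ are bounded in $T$.*

*(b) Under Assumption 1, $K_k\succeq c_0I$ and $\Phi_k(\omega)\succeq c_0I$.*

*Proof.* Given in Appendix B. ∎

## IV. Attack design via conditioning

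### A. The entropy of a coalition

Let $\mathcal V_{\mathcal S}$ be the sum of the stable subspace of $F$ and the reachable subspace of $(F,[B_j]_{j\notin\mathcal S})$. Define
$$\mathcal K_{\mathcal S}=\{u\in\mathbb R^q:\mathbf 1\otimes u\in\mathcal V_{\mathcal S}\}.$$
This subspace is $A$-invariant and contains the stable subspace of $A$. Let $A_{\mathcal S}$ be the map that $A$ induces on $\mathbb R^q/\mathcal K_{\mathcal S}$, and set
$$h_{\mathcal S}=\log|\det A_{\mathcal S}|\ge0,\tag{5}$$
with $h_{\mathcal S}=0$ if the quotient is trivial.

Thus $h_{\mathcal S}$ counts the unstable modes of the process that the nodes outside $\mathcal S$ cannot control in the filter. For the whole network it equals
$$h(A)=\sum_i\max(0,\log|\lambda_i(A)|).$$

### B. The conditioned replay attack

Suppose $A$ has no eigenvalue on the unit circle. Let $\Pi_u$ project onto its unstable subspace $\mathcal U$ along its stable subspace. The process escapes along the trajectory $A^t\zeta$, where
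$$\zeta=\Pi_ux(0)+\sum_{s\ge0}A^{-s-1}\Pi_uw(s)$$
and inverse powers are taken on $\mathcal U$. By stabilizability, $\zeta$ has a nonsingular covariance on $\mathcal U$.

In the *conditioned replay attack*, the attacker simulates an independent copy of (1) conditioned on $\zeta=0$ and sends the simulated observations. It needs no knowledge of the graph, the gains or the estimates.

**Theorem 1.**

*(a) For any $A$, every attack with $V<\infty$ satisfies $D_{\mathcal S}(T)\ge h_{\mathcal S}T-O(\log T)$ for every coalition $\mathcal S$.*

*(b) If $A$ has no unit-circle eigenvalue, conditioned replay has $V<\infty$ and satisfies*
$$\frac{d\tilde P_{\mathcal S}^T}{dP_{\mathcal S}^T}\le c_0\,e^{h_{\mathcal S}T}\qquad\text{for all }\mathcal S\text{ and }T.$$
*It therefore attains the least possible rate for all coalitions simultaneously.*

*(c) If $A$ has no unit-circle eigenvalue, a perfectly stealthy attack with $\mathbb P(\bar V<\infty)>0$ exists if and only if $h_{\{k\}}=0$ for all $k$.*

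*Proof.* Given in Appendix C. ∎

When $h_{\mathcal S}=0$, part (b) says that any test by $\mathcal S$, over any horizon, has detection probability at most $c_0$ times its false alarm probability.

**Corollary 1.** *Let $C_k=cI$, and let every $(A,G_k)$ be stabilizable, as it is when $\rho(A-G_kH_kA)<1$. For all but finitely many $c$, $h_{\mathcal S}=0$ for every $\mathcal S\ne\mathcal N$. For $c=0$, $h_{\mathcal S}=h(A)$ for every nonempty $\mathcal S$.*

*Proof.* Here $F=(I-cL)\otimes A$, where $L$ is the graph Laplacian. Exclude those $c$ for which $(1-c\mu)\lambda'=\lambda$, where $\mu\ne0$ is an eigenvalue of $L$ and $\lambda,\lambda'$ are eigenvalues of $A$ with $|\lambda|\ge1$. There are finitely many.

Let $\Pi_+$ be the spectral projection of $A$ for its eigenvalues of modulus at least 1. The spectral projection of $F$ for these same eigenvalues is $\frac1N\mathbf 1\mathbf 1'\otimes\Pi_+$. It is a polynomial in $F$, so it preserves $\mathcal V_{\mathcal S}$.

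Applying it to $F^tB_j$ with $j\notin\mathcal S$ shows that $\mathcal K_{\mathcal S}$ contains the columns of $\Pi_+A^tG_j$ for all $t$. These span the range of $\Pi_+$, so $\mathcal K_{\mathcal S}=\mathbb R^q$. For $c=0$ the nodes are decoupled, and $\mathcal K_{\mathcal S}$ is the stable subspace of $A$. ∎

An arbitrarily small consensus gain thus removes an exponential detection guarantee that every node had on its own.

## V. Attack design via spectral coupling

### A. The optimal deviation

Call $\omega$ *critical* if $e^{i\omega}$ is an eigenvalue of $F$. At all other frequencies put $\Lambda(\omega)=(I-e^{-i\omega}F)^{-1}B$ and
$$\gamma(\omega)^2=\min\big\{\operatorname{Tr}(\Lambda\Psi\Lambda^*):\ \Psi\succeq0,\ \Psi_{kk}=\Phi_k(\omega)\text{ for all }k\big\}.\tag{6}$$
This semidefinite program keeps the spectrum of each node fixed and chooses the cross-spectra. Let $\bar x$ be the point of $\ker(I-F)$ nearest to $\mathbf 1\otimes x^*$, and define
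$$V^*=\|\bar x-\mathbf 1\otimes x^*\|^2+\frac1{2\pi}\int_{-\pi}^{\pi}\gamma(\omega)^2\,d\omega\ \in[0,\infty].\tag{7}$$
If $Ax^*=x^*$, the first term vanishes, however distant the target is.

**Theorem 2.**

*(a) Every $0$-stealthy attack has $V\ge V^*$. Every finitely stealthy attack has $\bar V\ge V^*$ almost surely.*

*(b) Let Assumption 1 hold and $V^*<\infty$. For every $\delta>0$ there is a finitely stealthy Gaussian attack with $\bar V=V\le V^*+\delta$ almost surely.*

*Proof.* Given in Appendices D and E. ∎

### B. Description of the attack

Let $\Pi$ be the spectral projection of $F$ for its eigenvalues of modulus at least 1. Inverse powers of $F$ are taken on the range of $\Pi$.

Call a bounded spectral density $\Psi$ of a real process *admissible* if

- $\int\operatorname{Tr}(\Lambda\Psi\Lambda^*)\,d\omega<\infty$, and
- $\Psi=\operatorname{diag}(\Phi_k)$ on a nonempty symmetric open set $E$ whose closure contains no critical frequency.

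---

**The spectral coupling attack**

**Input:** an admissible $\Psi$.

1. Draw a zero-mean stationary Gaussian process $z^\circ$ with density $\Psi$. Pass it through the two-sided filter $\Lambda$ to obtain a stationary solution $x^\circ$ of (3).
2. Compute $\kappa=\Pi(\hat x(0)-\bar x-x^\circ(0))$.
3. Choose $b(1),\dots,b(Nq)$, linear in $\kappa$, with $\sum_sF^{-s}\Pi Bb(s)=-\kappa$. Set $b(t)=0$ for $t>Nq$.
4. Impose $\tilde z(t)=z^\circ(t)+b(t)$ for $t\ge1$.

---

Step 3 is solvable because $(F,B)$ is stabilizable. The attack is causal because $z^\circ$ is private randomness. The band $E$ prevents any one node from learning $\kappa$ exactly, which keeps the divergence caused by Step 3 finite.

### C. Steering with perfect stealth

**Theorem 3.** *Let Assumption 1 hold, $\rho(F)\le1$ and $V^*<\infty$. For every $\delta>0$ there is a perfectly stealthy attack with $\bar V\le V^*+\delta$ almost surely.*

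*Proof.* Given in Appendix F. ∎

By Theorem 2(a), the constant $V^*$ cannot be lowered. The statement concerns $\bar V$ rather than $V$: perfect stealth leaves $\mathbb E\hat x(t)$ unchanged at every fixed time. The steering takes hold after a random, almost surely finite, time.

### D. The polygon criterion

The integral in (7) can diverge only at critical frequencies. Suppose the eigenvalue $\lambda=e^{i\omega_0}$ of $F$ has one Jordan block, of size $d_\lambda$. Let $\ell$ be a nonzero row vector with $\ell F=\lambda\ell$, and define
$$s_k=\big(\ell B_k\Phi_k(\omega_0)B_k'\ell^*\big)^{1/2}.$$
This is the strength with which node $k$ drives the mode. Call $\lambda$

- *dominated* if $2\max_ks_k>\sum_ks_k$;
- *balanced* if $2\max_ks_k<\sum_ks_k$, or if equality holds and $d_\lambda=1$.

The inequality $2\max_k s_k\le\sum_k s_k$ says that the $s_k$ are the sides of a closed polygon. It is the known condition for Gaussian variables with these standard deviations to admit a coupling with constant sum [13].

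**Theorem 4.** *Suppose each unit-circle eigenvalue of $F$ has one Jordan block and is either balanced or dominated.*

*(a) $V^*<\infty$ if and only if all of them are balanced.*

*(b) Suppose some are dominated, and let $d$ be the largest block size among those. Under Assumption 1, the infimum of $V$ over $\epsilon$-stealthy attacks is of exact order $\epsilon^{-(2d-1)}$ as $\epsilon\downarrow0$. The lower bound does not need Assumption 1.*

*Proof.* Given in Appendix G. ∎

In the remaining case, equality with $d_\lambda\ge2$, finiteness must be read from (7).

### E. Discussion

1. Under Assumption 1, $\rho(F)\le1$ and the hypothesis of Theorem 4, there is a dichotomy. If all unit-circle eigenvalues are balanced, some perfectly stealthy attack has $\bar V<\infty$ almost surely. Otherwise, every finitely stealthy attack has $\bar V=\infty$ almost surely.
2. The attacks change the joint law of the innovations, and may change the joint law of the alarms. Perfect stealth does preserve the union bound and the Markov bound used in [1].
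3. Stealth here refers to tests on innovations, although a KCF node also knows its own estimate. The proof of Theorem 1(a), applied to the event $\|\hat x^{(k)}(T)\|\le T$, gives a node that tests its estimate a rate of at least $h(A)$. Innovation tests lose nothing in a single Kalman filter, but they can lose this entire rate in a KCF.

## VI. Numerical results

The numbers below are evaluations of the formulas above. Take a scalar random walk, with $A=H_k=1$, $Q>0$, $R_k=R$ and $C_k=c>0$. Then $F=I-cL$, and in the frequency domain
$$z=(e^{i\omega}I-F+B)^{-1}\big(\mathbf 1w+(e^{i\omega}I-F)v\big).\tag{8}$$

### A. Equal gains on any graph

Let $G_k=g>0$ and $g+c\lambda_{\max}(L)<2$. Then $\rho(M)<1$ and $\rho(F)=1$. The only unit-circle eigenvalue is the simple eigenvalue 1, with $\ell=\mathbf 1'$. Assumption 1 holds for $N\ge2$. By (8),
$$s_k^2=Q+g^2R\,\big[(cL)^2(cL+gI)^{-2}\big]_{kk}\in[Q,\ Q+g^2R).$$
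If $g^2R\le3Q$, then $\max_k s_k<2\min_k s_k$, so the eigenvalue is balanced for $N\ge3$.

The single-sensor Kalman gain satisfies $g^2R=(1-g)Q$. With that gain and $c$ in the above range, every connected network of at least three nodes can be steered to any target, almost surely and with perfect stealth.

### B. The complete graph on six nodes

Let $c=1/6$, $Q=1$, $R=2$ and $g=1/2$. Put $u=2-2\cos\omega$. Then $F=\frac16\mathbf 1\mathbf 1'$, and all nodes have the same density $\phi$, where
$$g^2\phi=\frac{1+u/3}{1+2u}+\frac{5/3}{9-2u},\qquad \Lambda^*\Lambda=g^2\big(u^{-1}F+I-F\big).$$
Hence $\gamma^2=6g^2\phi\min(1,1/u)$. The minimizer in (6) is $\frac65\phi(I-F)$ for $|\omega|<\pi/3$ and $6\phi F$ otherwise. The forged innovations cancel at low frequencies and agree at high frequencies.

Integration gives $V^*/6\approx0.558$, while the attack-free mean square error is 1 per node. The attacker can thus hold the estimates closer to a false point than the honest filter holds them to the truth.

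### C. A dominant node

Take the triangle with $c=1/3$, $Q=1$, $R=2$ and gains $(1/2,\,1/11,\,1/11)$. Then (8) gives $s\approx(2.009,\,0.516,\,0.516)$, so the eigenvalue 1 is dominated. No finitely stealthy attack has finite cost, and the least cost at rate $\epsilon$ has order $1/\epsilon$.

## VII. Conclusions

Local innovation tests, however powerful, need not protect a KCF from steering. An unstable mode gives a node a positive detection rate only when the other nodes cannot control it. A unit-circle mode with one Jordan block forces infinite cost at zero rate when one node outweighs all the others together.

The achievability results require control of all sensors, and Theorem 3 gives no bound on the time needed to take over. The exact optimum at a fixed positive rate is not determined here.

## Appendix A. Standard facts

**(F1)** If $K,\tilde K\succ0$ and $\theta_i$ are the eigenvalues of $K^{-1}\tilde K$, then
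$$D\big(N(\tilde m,\tilde K)\,\|\,N(m,K)\big)=\tfrac12\sum_i(\theta_i-1-\log\theta_i)+\tfrac12\|K^{-1/2}(\tilde m-m)\|^2 .$$
At most $\operatorname{rank}(\tilde K-K)$ of the $\theta_i$ differ from 1.

**(F2)** Let $\|\operatorname{Cov}u\|\le c_0$, let $\xi$ be a fixed square-integrable random vector, and let $\Gamma$ be a matrix. Then $\operatorname{Cov}(u+\Gamma\xi)-\operatorname{Cov}u$ has rank at most $2\dim\xi$ and norm $O(\|\Gamma\|+\|\Gamma\|^2)$, uniformly in $\dim u$. This follows by expanding and applying Cauchy–Schwarz.

**(F3)** (Talagrand [14].) If $\tilde u$ has law $\tilde P$, it can be coupled with $u\sim N(m,K)$ so that $\mathbb E\|\tilde u-u\|^2\le2\|K\|\,D(\tilde P\|N(m,K))$.

**(F4)** (Goldstein [15]; see also [16, Ch. 4].) Let $Y,Y'$ be random sequences in a Euclidean space. Suppose the total variation distance between the laws of $(Y_t)_{t>n}$ and $(Y'_t)_{t>n}$ tends to 0. Then there is a coupling in which, almost surely, $Y_t=Y_t'$ for all large $t$.

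**(F5)** (Matrix Szegő formula [17].) If $\Psi$ is a bounded spectral density and $\log\det\Psi$ is integrable, then $\frac1T\log\det\mathcal T_T(\Psi)\to\frac1{2\pi}\int\log\det\Psi\,d\omega$.

We also use the ergodicity of stationary Gaussian processes that have a spectral density.

## Appendix B. Proof of Lemma 1

Part (a) follows from (4) and (F2).

For (b), write all attack-free variables as affine functions of a family $\nu$ of independent standard normal variables. Consider a perturbation $\Delta w$, with response $\Delta x$ in (1). Consider also a desired perturbation $\Delta z$, with response $\Delta\hat x$ in (3). By induction on $t$, $\Delta z$ is produced by the observation noise perturbation
$$\Delta v_j(t)=\Delta z_j(t)+H_j\big(A\Delta\hat x^{(j)}(t-1)-\Delta x(t)\big).\tag{9}$$

Take $\Delta w=0$ and an arbitrary $\Delta z_k=u$ on $[1,T]$. Generate $\Delta z_j$, $j\ne k$, by a stabilizing feedback from $\Delta\hat x(t-1)$. Since $R_j\succ0$, (9) corresponds to a perturbation with $\|\Delta\nu\|\le c_1\|u\|$.

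Write $z_k(1{:}T)=m_k+X\nu$. Then $\|u\|^2=u'X\Delta\nu\le c_1\|X'u\|\,\|u\|$, so $K_k=XX'\succeq c_1^{-2}I$.

The covariance of $z_k(t+1{:}t+T)$ obeys the same bound and tends to $\mathcal T_T(\Phi_k)$ as $t\to\infty$. Thus $\mathcal T_T(\Phi_k)\succeq c_1^{-2}I$ for all $T$, which gives $\Phi_k\succeq c_1^{-2}I$. ∎

## Appendix C. Proof of Theorem 1

**(a)** Let $\pi$ be the quotient map modulo $\mathcal V_{\mathcal S}$. This subspace is $F$-invariant, and $\pi B_j=0$ for $j\notin\mathcal S$. Hence the event
$$\mathcal E_T=\{\|\pi\hat x(T)\|\le T\}$$
is determined by the innovations of $\mathcal S$ up to time $T$.

Let $[x]$ be the class of $x$ in $\mathbb R^q/\mathcal K_{\mathcal S}$. The map $[x]\mapsto\pi(\mathbf 1\otimes x)$ is injective. Without attack, $\mathcal E_T$ and $\|e(T)\|\le T$ therefore imply $\|[x(T)]\|\le c_1T$.

The map $A_{\mathcal S}$ has no stable eigenvalue, so stabilizability gives $\operatorname{Cov}[x(q)]\succ0$. Now $[x(T)]$ is $A_{\mathcal S}^{T-q}[x(q)]$ plus an independent term, so its density is $O(e^{-h_{\mathcal S}T})$. Also $e(T)$ is Gaussian with bounded mean and covariance, so $\mathbb P(\|e(T)\|>T)=O(e^{-c_2T^2})$. Thus
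$$P^T_{\mathcal S}(\mathcal E_T)=O(T^qe^{-h_{\mathcal S}T}).\tag{10}$$

Under an attack with $V<\infty$, we have $\mathbb E\|\hat x(T)\|^2=O(T)$. Markov's inequality gives $\tilde P_{\mathcal S}^T(\mathcal E_T)\ge1-O(1/T)$. By data processing,
$$D_{\mathcal S}(T)\ge\tilde P_{\mathcal S}^T(\mathcal E_T)\log\frac1{P_{\mathcal S}^T(\mathcal E_T)}-\log2\ \ge\ h_{\mathcal S}T-O(\log T).$$

**(b)** *The cost.* Without attack,
$$x(t)-A^t\zeta=(I-\Pi_u)x(t)-\sum_{s\ge t}A^{t-s-1}\Pi_uw(s).$$
Hence $U(t)=\hat x(t)-\mathbf 1\otimes A^t\zeta$ is a stationary Gaussian process plus an exponentially decaying term.

Under conditioned replay, $\hat x$ has the law of $U$ given $\zeta=0$. This is the law of
$$U(t)-\operatorname{Cov}(U(t),\zeta)\operatorname{Cov}(\zeta)^{-1}\zeta,$$
where the coefficient of $\zeta$ is bounded in $t$. So $V<\infty$, and $\bar V<\infty$ almost surely by the ergodic theorem.

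*The likelihood ratio.* Let $\Gamma_T$ be the attack-free covariance of $\zeta$ given $z_{\mathcal S}(1{:}T)$. We show below that $\det\Gamma_T\ge c_1e^{-2h_{\mathcal S}T}$. Bayes' formula then gives
$$\frac{d\tilde P_{\mathcal S}^T}{dP_{\mathcal S}^T}=\frac{p_{\zeta\mid z_{\mathcal S}(1:T)}(0)}{p_\zeta(0)}\le c_2(\det\Gamma_T)^{-1/2}\le c_0e^{h_{\mathcal S}T}.$$

Up to constants, write $\zeta=X_0\nu$ and $z_{\mathcal S}(1{:}T)=X_1\nu$. Then $\Gamma_T=X_0\Pi_1X_0'$, where $\Pi_1$ is the orthogonal projection onto $\ker X_1$. Suppose a square-summable perturbation $\Delta\nu$ leaves $z_{\mathcal S}(1{:}T)$ unchanged and shifts $\zeta$ by $u$. Then
$$uu'\preceq\|\Delta\nu\|^2\,\Gamma_T.\tag{11}$$
We construct two families of such perturbations, with norms bounded in $T$.

1. Let $u\in\mathcal U$. By stabilizability, some $\Delta w(0),\dots,\Delta w(q-1)$ in the range of $Q^{1/2}$ shift $\zeta$ by $u$. Delayed by $T$ steps, they shift $\zeta$ by $A^{-T}u$ and change no innovation up to time $T$.
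2. Let $u\in\mathcal U\cap\mathcal K_{\mathcal S}$, and use the undelayed $\Delta w$. Then $\Delta x(t)-A^tu$ decays exponentially. Write $\mathbf 1\otimes u=u_r+u_s$, with $u_r$ reachable from the nodes outside $\mathcal S$ and $u_s$ in the stable subspace of $F$. Choose $\Delta z$, supported on those nodes and on times $1,\dots,Nq$, with $\Delta\hat x(Nq)=F^{Nq}u_r$. From then on, $\Delta\hat x(t)-\mathbf 1\otimes A^tu=-F^tu_s$. Hence (9) decays exponentially. This perturbation shifts $\zeta$ by $u$ and never changes $z_{\mathcal S}$.

Extend a basis $u_1,\dots,u_l$ of $\mathcal U\cap\mathcal K_{\mathcal S}$ to a basis $u_1,\dots,u_n$ of $\mathcal U$. In coordinates on $\mathcal U$, put
$$Y=[u_1,\dots,u_l,\ A^{-T}u_{l+1},\dots,A^{-T}u_n].$$
By (11), $YY'\preceq c_3\Gamma_T$. The subspace $\mathcal U\cap\mathcal K_{\mathcal S}$ is $A$-invariant, and $\mathcal U/(\mathcal U\cap\mathcal K_{\mathcal S})\cong\mathbb R^q/\mathcal K_{\mathcal S}$. Hence $|\det Y|=c_4e^{-h_{\mathcal S}T}$, which gives the bound on $\det\Gamma_T$.

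**(c)** Suppose $h_{\{k\}}>0$ and the attack is perfectly stealthy. By (10) and Borel–Cantelli, almost surely $\|\pi\hat x(T)\|>T$ for all large $T$. So $\bar V=\infty$ almost surely.

Suppose instead that all $h_{\{k\}}$ vanish. By (b), conditioned replay has $\tilde P_k\le c_0P_k$ for all $k$, and we may take $c_0>1$. Use conditioned replay with probability $1/c_0$. Otherwise, draw the $N$ innovation sequences independently from the laws $(c_0P_k-\tilde P_k)/(c_0-1)$. Node $k$ then sees exactly $P_k$, and $\mathbb P(\bar V<\infty)\ge1/c_0$. ∎

## Appendix D. Proof of Theorem 2(a)

We treat both claims together. Let $\mathsf E$ denote either expectation or evaluation on one sample path, and let $v$ be the corresponding cost, $V$ or $\bar V$. We may assume $v<\infty$.

Let $\Omega$ be an open set whose closure contains neither 0 nor a critical frequency. For a sequence $u(1),\dots,u(T)$, define
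$$\mathcal Fu(\omega)=\sum_{t=1}^Tu(t)e^{-i\omega t},\qquad |u|_\Omega^2=\frac1{2\pi T}\int_\Omega\mathsf E\|\Lambda\,\mathcal Fu\|^2\,d\omega .$$

*Step 1: the cost dominates $|\tilde z|_\Omega^2$.* Since $v<\infty$, there is a sequence of horizons along which $\mathsf E\|\hat x(T)\|^2$ is bounded. All limits are taken along it. The vectors $\mu_T=\frac1T\sum_t\mathsf E\hat x(t)$ are bounded. By (3),
$$\mathcal F\hat x=\Lambda\,\mathcal F\tilde z+(e^{i\omega}I-F)^{-1}F\big(\hat x(0)-e^{-i\omega T}\hat x(T)\big).$$
The last term is bounded in mean square, uniformly on $\Omega$. So is the transform of the constant sequence $\mu_T$. Parseval's identity applied to $\hat x-\mu_T$ gives
$$v\ge\|\mu_T-\mathbf 1\otimes x^*\|^2+|\tilde z|_\Omega^2-o(1).\tag{12}$$
Averaging (3) gives
$$(I-F)\mu_T=B\,\tfrac1T\textstyle\sum_t\mathsf E\tilde z(t)+o(1).\tag{13}$$

*Step 2: sequences with the attack-free local statistics.* Call $u$, which may depend on $T$, *regular* if for every node $k$ and lag $\tau$,
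$$\tfrac1T\textstyle\sum_t\mathsf Eu_k(t)\to0,\qquad \tfrac1T\sum_t\mathsf Eu_k(t+\tau)u_k(t)'\to\frac1{2\pi}\int e^{i\omega\tau}\Phi_k\,d\omega .$$
We claim that every regular $u$ satisfies
$$\liminf|u|^2_\Omega\ge\frac1{2\pi}\int_\Omega\gamma^2\,d\omega.\tag{14}$$

The positive semidefinite measures $\frac1T\mathsf E[\mathcal Fu\,(\mathcal Fu)^*]\,d\omega$ have bounded mass. Their diagonal blocks converge weakly to $\Phi_k\,d\omega$, because the Fourier coefficients converge. Any subsequential weak limit is dominated by its trace. It therefore has a density $\Psi$, which is feasible in (6) almost everywhere. Since $\Omega$ is open, the lower limit of $|u|_\Omega^2$ along that subsequence is at least $\frac1{2\pi}\int_\Omega\operatorname{Tr}(\Lambda\Psi\Lambda^*)\,d\omega$. This proves (14).

*Step 3: finite stealth.* By (4) and ergodicity, the limits that define regularity hold pathwise, $P_k$-almost surely. Since $\tilde P_k\ll P_k$, almost every path of $\tilde z$ is regular.

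On such a path, (13) shows that the distance from $\mu_T$ to $\ker(I-F)$ tends to 0. Combine (12) and (14), and let $\Omega$ increase to a set of full measure. This gives $\bar V\ge V^*$.

*Step 4: $\epsilon$-stealth.* For each $T$, apply (F3) at every node, drawing the coupled vectors conditionally independently given $\tilde z$. By Lemma 1(a), this gives $u=(u_k)$ with $u_k\sim P_k^T$ and
$$\limsup\tfrac1T\textstyle\sum_t\mathbb E\|\tilde z(t)-u(t)\|^2\le c_0^2\epsilon,$$
where $c_0$ depends only on the system. By (4), $u$ is regular in expectation. Then (12), (14) and the triangle inequality yield
$$\sqrt V\ge\Big(\frac1{2\pi}\int_\Omega\gamma^2\,d\omega\Big)^{1/2}-c_0\sqrt\epsilon\,\sup_\Omega\|\Lambda\|.\tag{15}$$

If $\epsilon=0$, then $|\tilde z-u|_\Omega\to0$ and the right side of (13) tends to 0. The argument of Step 3 now gives $V\ge V^*$. ∎

## Appendix E. Proof of Theorem 2(b)

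**Lemma 2.** *Let Assumption 1 hold and let $\Psi$ be admissible. The spectral coupling attack satisfies, almost surely,*
$$\bar V=V=\|\bar x-\mathbf 1\otimes x^*\|^2+\frac1{2\pi}\int\operatorname{Tr}(\Lambda\Psi\Lambda^*)\,d\omega.$$
*The law $\tilde P_k^T$ is Gaussian with bounded mean. Its covariance $\tilde K_k$ differs from $\mathcal T_T(\Psi_{kk})$ by a matrix of bounded rank and norm. Moreover, $\tilde K_k\succeq\theta\,\mathcal T_T(\Psi_{kk})$ for some $\theta>0$ independent of $T$.*

*Proof.* The difference $\hat x-\bar x-x^\circ$ obeys (3) with input $b$. By Step 3 of the attack, its $\Pi$-component vanishes from time $Nq$ on. It therefore decays exponentially, and the cost formula follows from the ergodicity of $x^\circ$.

The term $b$ is a fixed linear function of $\kappa$. This gives the bounded mean, and (F2) gives the bounds on rank and norm.

For the last claim, let $f$ be a real row vector with $f\Pi\ne0$, and let $\Lambda_j$ be the $j$th block column of $\Lambda$. For $j\neq k$, the part of $z_j^\circ$ in the band $E$ is independent of everything else in $z^\circ$. Hence
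$$\operatorname{Var}(f\kappa\mid z_k^\circ)\ge\frac1{2\pi}\sum_{j\ne k}\int_Ef\Pi\Lambda_j\,\Phi_j\,(f\Pi\Lambda_j)^*\,d\omega .$$

The right side is positive. Otherwise, since $\Phi_j\succ0$, the rational functions $f\Pi\Lambda_j$ would vanish on $E$, and hence identically. Then $f\Pi F^tB_j=0$ for all $t\ge0$ and $j\ne k$, contradicting Assumption 1.

Since $\kappa$ has finite dimension, there is $\theta\in(0,1)$ with $\operatorname{Cov}(\kappa\mid z_k^\circ)\succeq\theta\operatorname{Cov}\kappa$. Equivalently, any linear functionals of $\kappa$ and of $z_k^\circ$ have squared correlation at most $1-\theta$. This condition is symmetric in the two. Since $b$ is a function of $\kappa$,
$$\tilde K_k\succeq\operatorname{Cov}\big(z_k^\circ(1{:}T)\mid\kappa\big)\succeq\theta\,\mathcal T_T(\Psi_{kk}).\qquad∎$$

To prove Theorem 2(b), choose a minimizer of (6) measurably on $(0,\pi)$ and extend it by $\Psi(-\omega)=\overline{\Psi(\omega)}$. A measurable choice exists because the feasible sets are compact and the data are continuous away from the critical frequencies.

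Replace $\Psi$ by $\operatorname{diag}(\Phi_k)$ on a band $E$ narrow enough that the cost rises by at most $\delta$. The result is admissible and has $\Psi_{kk}=\Phi_k$.

By Lemmas 1 and 2, both $K_k$ and $\tilde K_k$ lie between two fixed positive multiples of $I$. Their difference has bounded rank, and the means are bounded. By (F1), $\sup_TD_k(T)<\infty$. ∎

## Appendix F. Proof of Theorem 3

Let $\tilde z=z^\circ+b$ be the attack of Theorem 2(b). For an input sequence $u$ at node $k$, define
$$\chi_k[u](t)=\sum_{s=1}^tF^{-s}\Pi B_ku(s).$$
By (3),
$$F^{-t}\Pi\hat x(t)=\Pi\hat x(0)+\sum_k\chi_k[\tilde z_k](t).\tag{16}$$
We will couple each $\tilde z_k$ with a sequence $z_k^\sharp\sim P_k$ so that the two sequences, and their sums $\chi_k$, eventually agree. Fix $k$.

*Step 1: a nearby attack-free sequence.* The process $z_k^\circ$ has the law of $z_k^{\rm ss}$. Using linear regression and an independent residual, adjoin a jointly Gaussian $\beta_k$ such that $(z^\circ_k,\beta_k)$ has the law of $(z_k^{\rm ss},\beta)$.

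By (4), $z_k^\flat=z_k^\circ+\Theta_k\beta_k$ has law $P_k$. Moreover,
$$\tilde z_k(t)=z_k^\flat(t)+\Gamma(t)\xi,$$
where $\xi=(\kappa,\beta_k)$ and the deterministic matrices $\Gamma(t)$ decay exponentially.

*Step 2: spreading the difference over time.* This step is null controllability with vanishing energy [18]. Let $\mathcal R$ be the span of the columns of $F^{-s}\Pi B_k$, $s\ge1$.

For nonzero $f\in\mathcal R$, the sequence $f'F^{-s}\Pi B_k$ is a nonzero combination of terms $s^j\lambda^{-s}$. Here $|\lambda|=1$ because $\rho(F)\le1$. Such a sequence does not tend to zero. By monotonicity and compactness of the unit sphere, the least eigenvalue on $\mathcal R$ of
$$\sum_{s=1}^n(F^{-s}\Pi B_k)(F^{-s}\Pi B_k)'$$
tends to infinity. The columns of $\chi_k[\Gamma](n)$ lie in $\mathcal R$. They are bounded in $n$, since $F^{-s}\Pi$ grows at most polynomially.

Set $\Gamma_n(t)=\Gamma(t)$ for $t>n$. On $[1,n]$, let $\Gamma_n$ be the input of least energy with $\chi_k[\Gamma_n](n)=\chi_k[\Gamma](n)$. Then $\sum_t\|\Gamma_n(t)\|^2\to0$.

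*Step 3: the tails merge.* Put $z_k^{(n)}=z_k^\flat+\Gamma_n\xi$. By (F1), (F2) and Lemma 1, the divergence of the law of $z_k^{(n)}(1{:}T)$ from $P_k^T$ tends to 0 as $n\to\infty$, uniformly in $T$. By Pinsker's inequality, the law of $z_k^{(n)}$ converges to $P_k$ in total variation.

For $t>n$, the pair $(z_k^{(n)},\chi_k[z_k^{(n)}])$ equals $(\tilde z_k,\chi_k[\tilde z_k])$. Hence (F4) applies to the sequences $(\tilde z_k,\chi_k[\tilde z_k])$ and $(z_k^\flat,\chi_k[z_k^\flat])$. It gives the required coupling.

*Step 4: the attack.* Draw $\tilde z$. Draw the $z_k^\sharp$ from these couplings, conditionally independently given $\tilde z$, and impose $z^\sharp$. This attack is perfectly stealthy.

Almost surely, from some time on, $z^\sharp=\tilde z$ and, by (16), the two estimate sequences have the same $\Pi$-component. Their difference then decays exponentially. The two attacks therefore have the same $\bar V$. ∎

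## Appendix G. Proof of Theorem 4

**(a)** Fix $\lambda=e^{i\omega_0}$, with block size $n=d_\lambda$, and put $\sigma=e^{i\omega}-\lambda$. Let $u_1,\dots,u_n$ be a Jordan chain, with $u_1$ an eigenvector. Let $\ell_1,\dots,\ell_n=\ell$ be the dual row vectors. Near $\omega_0$,
$$(e^{i\omega}I-F)^{-1}=\sum_{j\le l}\sigma^{j-l-1}u_j\ell_l+O(1)=\sigma^{-n}u(\omega)\ell(\omega)+O(1),$$
where $u(\omega)=\sum_j\sigma^{j-1}u_j$ and $\ell(\omega)=\sum_l\sigma^{n-l}\ell_l$. The second equality holds because the terms with $j>l$ are bounded.

Write a feasible $\Psi$ in (6) as $UU^*$, with block rows $U_k$ satisfying $U_kU_k^*=\Phi_k$. These factors are uniformly bounded, and $\gamma=\min_U\|\Lambda U\|_F$. The row vector $\ell(\omega)B_kU_k$ has length
$$s_k(\omega)=\|\ell(\omega)B_kW_k(\omega)\|.$$
This function is Lipschitz, and $s_k(\omega_0)=s_k$.

Multiplying each $U_k$ on the right by a unitary matrix gives these vectors arbitrary directions. The least length of their sum is therefore the positive part of $2\max_ks_k(\omega)-\sum_ks_k(\omega)$. Thus
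$$\gamma(\omega)=|\sigma|^{-n}\|u(\omega)\|\Big(2\max_ks_k(\omega)-\sum_ks_k(\omega)\Big)_++O(1).$$

There are three cases.

- Under the strict polygon inequality, the bracket vanishes near $\omega_0$, so $\gamma$ is bounded there.
- Under equality, the bracket is $O(|\sigma|)$, so $\gamma$ is bounded if $n=1$.
- If $\lambda$ is dominated, $\gamma$ has exact order $|\omega-\omega_0|^{-n}$, which is not square-integrable.

This proves (a).

**(b)** *Lower bound.* Take a dominated eigenvalue with block size $d$. For small $r$, apply (15) with $\Omega=\{r<|\omega-\omega_0|<2r\}$. This gives
$$\sqrt V\ge c_1r^{1/2-d}-c_2\sqrt\epsilon\,r^{-d},$$
with constants that depend only on the system. The choice $r=4c_2^2\epsilon/c_1^2$ yields $V\ge c_3\epsilon^{1-2d}$.

*Upper bound.* Let $\Psi^0$ be the minimizer of (6), replaced by $\operatorname{diag}(\Phi_k)$ on a fixed band $E$. Let $\Omega_0$ be the finite symmetric set of dominated frequencies. Put
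$$a(\omega)=\min\{1,\operatorname{dist}(\omega,\Omega_0)/r\}^d,\qquad\Psi=a^2\Psi^0 .$$
By the proof of (a), $\gamma=O(\operatorname{dist}(\omega,\Omega_0)^{-d})$. So $\Psi$ is admissible for small $r$, and Lemma 2 gives $V=O(r^{1-2d})$.

Now fix $r$ and let $T\to\infty$. Since $\mathcal T_T(a^2\Phi_k)\preceq\mathcal T_T(\Phi_k)$, Lemmas 1 and 2 give
$$\begin{aligned}
\operatorname{Tr}(K_k^{-1}\tilde K_k)&\le p_kT+O(1),\\
\log\det K_k&=\log\det\mathcal T_T(\Phi_k)+O(1),\\
\log\det\tilde K_k&\ge\log\det\mathcal T_T(a^2\Phi_k)-O(1).
\end{aligned}$$
For the last line, boundedly many eigenvalues of $\mathcal T_T(a^2\Phi_k)^{-1}\tilde K_k$ differ from 1, and each is at least $\theta$.

By (F1) and (F5),
$$\limsup_T\frac{D_k(T)}T\le-\frac{p_k}{2\pi}\int\log a\,d\omega\le c_4r,$$
where $c_4$ does not depend on $r$. Taking $r=\epsilon/c_4$ completes the proof. ∎
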